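# Ockham Efficiency for Several Questions and the Price of Ignoring the Order of Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one question with a simplicity concept, an Ockham strategy that consults only the content of its evidence retracts at most $n$ times in worlds of complexity $n$. That guarantee fails when $d\ge 2$ such questions are addressed by one coherent, convergent system of credences. With suspension of judgment allowed and retraction measured by total loss of credence, the optimal worst-case cost per question is $\Theta((n+\log d)\log d)$. It is exactly $n+(n+1)(d-1)/2$ if credence depends on content alone, and it is $(n+1)d/(s+1)$, up to two logarithmic factors, if $s\le d$ further bits can be remembered.

## 1 Agendas and Solutions

### 1.1 Information Streams

The setting is that of Kelly (2007, section 8). Let $K$ be a topological space of **worlds**. Fix a basis of non-empty open sets, including $K$, and call its members **information states**. A **stream** for $w\in K$ is a sequence of information states

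$$K=U_0\supseteq U_1\supseteq U_2\supseteq\cdots$$

such that each $U_t$ contains $w$ and each neighborhood of $w$ includes some $U_t$. The **content** of $(U_0,\dots,U_t)$ is $U_t$, which entails all the earlier evidence.

### 1.2 Agendas

A **question** is a partition of $K$ into **answers**. A ranking $\ell:K\to\omega$ is **data-driven** for a question if and only if:

1. each sphere $\{w:\ell(w)\ge k\}$ is open;
2. each answer meets each level $\{w:\ell(w)=k\}$ in a set that is open in that level.

An **agenda** of size $d$ consists of a space with its information states, questions $\Theta_1,\dots,\Theta_d$, and a data-driven ranking $\ell_i$ for each $\Theta_i$. Call $\ell_i(w)$ the **complexity** of $w$ for question $i$. Kelly's simplicity concepts must also preserve answers and have forcible paths. The upper bounds below do not need those conditions, and the lower bounds are proved in agendas that satisfy them.

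Let $H^i_w$ be the answer to $\Theta_i$ that is true in $w$. For an information state $U$, define:

$$\ell_i(U)=\min_{w\in U}\ell_i(w);\qquad B_i(U)=\{w\in U:\ell_i(w)=\ell_i(U)\}.$$

Answer $H\in\Theta_i$ is **Ockham** at $U$ if and only if $B_i(U)\subseteq H$. The following restates Kelly's propositions 2 and 5.

**Proposition 1 (stabilization)** *Along a stream for $w$, the number $\ell_i(U_t)$ never decreases and never exceeds $\ell_i(w)$. For all large $t$, $w\in B_i(U_t)\subseteq H^i_w$.*

**Proof of proposition 1.** The first claim holds because the states shrink and contain $w$. Choose an open $O$ that meets the level of $w$ exactly where $H^i_w$ does. Eventually $U_t\subseteq O\cap\{v:\ell_i(v)\ge\ell_i(w)\}$, which gives the second claim. ■

### 1.3 Coherent Strategies

A **verdict** has one entry for each question. The entry is either an answer or "?", which indicates suspension of judgment. A verdict is **consistent** with $U$ if and only if some world in $U$ makes all of its answers true.

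A **strategy** assigns to each initial segment $(U_0,\dots,U_t)$ of a stream a discrete probability distribution over verdicts consistent with $U_t$. Let $p_t(i,H)$, the **credence** in $H$, be the probability that entry $i$ is $H$. A strategy is a **solution** if and only if $p_t(i,H^i_w)\to1$ for each $i$, each $w$ and each stream for $w$.

The **retractions** on question $i$ along a stream are:

$$r_i=\sum_t\ \sum_{H\in\Theta_i}\max\bigl(0,\ p_t(i,H)-p_{t+1}(i,H)\bigr).$$

This is the measure that Kelly and Mayo-Wilson (2010b, section 6) call retractions in chance. When all credences are 0 or 1, it is the ordinary count of retractions.

### 1.4 Memory

A strategy **uses $s$ bits** if and only if there are a set of at most $2^s$ memory states, an initial state $z_{-1}$ and a map $f$ such that the output at stage $t$ is a fixed function of $(z_t,U_t)$, where:

$$z_t=f(z_{t-1},U_t).$$

No computability is assumed. The full content is always available, so memory is needed only for facts about how that content arrived. A strategy that uses 0 bits is **content-driven**, in Kelly's sense. Examples are restricting a fixed sphere system on $K$ to $U_t$, conditioning a fixed prior on $K$ by $U_t$, and any fixed mixture of such rules.

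### 1.5 Worst-case Bounds

The **cost at complexity $n$** of a solution is the supremum of $r_i$ over all questions $i$ and all streams for worlds $w$ with $\ell_i(w)\le n$. Define:

$$R(d,n)=\sup_{\text{agendas of size }d}\ \ \inf_{\text{solutions}}\ (\text{cost at complexity }n).$$

Define $R_s(d,n)$ in the same way, admitting only solutions that use $s$ bits.

Kelly (2007) shows that Ockham strategies attain the optimal number $n$ of retractions for one question. His aggressive Ockham strategy depends only on content, and his section 8.2 suggests that nothing is lost by disregarding the order in which evidence arrives. The theorems below determine how far those conclusions extend to $d\ge2$ questions.

| Strategies | Optimal cost at complexity $n$ | Case $n=0$ |
|---|---|---|
| content-driven (theorem 1) | exactly $n+(n+1)(d-1)/2$ | $(d-1)/2$ |
| arbitrary (theorem 2) | $\Theta((n+\ln d)\ln d)$ | $(\tfrac12+o(1))\ln^2d$ |
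| $s\le d$ bits (theorem 3) | $(n+1)d/(s+1)$, within a factor $O(\ln d\cdot\ln(d(n+2)))$ | $d/(s+1)$, within $O(\ln^2d)$ |

So disregarding order raises the cost from polylogarithmic to linear in $d$. Recovering a polylogarithmic cost takes almost linearly many bits about the history of inquiry. Theorem 4 obtains the last column with ordinary probability measures, for the problem of determining which of $d$ real parameters vanish. Only the amount of retraction is studied here, not errors or retraction times.

### 1.6 Earlier Work

Luo and Schulte (2005) characterize mind-change efficiency topologically, and Kelly and Mayo-Wilson (2010a) extend the Ockham efficiency theorem to stochastic methods. Both concern one question at a time. Baltag, Gierasimczuk and Smets (2016) show that conditioning a fixed plausibility order solves every solvable problem in their countably based setting, so mere convergence gives no reason to attend to order there. Memory bounds are studied by Freivalds, Kinber and Smith (1995) and by Kinber and Stephan (1995), whose learners can lose past data. The strategies here lose none.

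Several tools come from on-line algorithms and are credited where they are used. The upper bounds of theorems 2 and 3 concern falls in credence, not the expected number of retractions in one run of a randomized method. The distinction matters, because the covering step used below has no randomized counterpart with logarithmic ratio (Doron-Arad and Naor 2026).

## 2 Forcing

### 2.1 Two Agendas

The **counting agenda** extends to $d$ colors the example of red and blue effects in Kelly (2007, section 6.2). The worlds are the vectors $m\in\omega^d$, the information states are the non-empty upward-closed sets, and $\ell_i(m)=m_i$.

In the **parameter agenda**, the worlds are the points $\theta\in\mathbb R^d$ and the information states are the non-empty convex open sets. Let $\ell_i(\theta)=0$ if $\theta_i=0$, and let $\ell_i(\theta)=1$ otherwise.

In both agendas the answers to question $i$ are the levels of $\ell_i$, and each non-terminal level lies in the boundary of the next. So each question, taken alone, is linear and has a strong simplicity concept. That is the most favorable case for Kelly's theorems.

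### 2.2 Plays

Nature keeps a **provisional world**, which is initially the origin. She can **wait** at it, as follows. In the counting agenda she repeats the state $\{m':m'\ge m\}$, where $m$ is the provisional world. In the parameter agenda she presents open cubes centered at the provisional world. Her first cube has half-width 1, and each later cube has $1/(4d)$ times the half-width of the one before.

A **list** is a non-empty sequence $(i_1,\dots,i_k)$ of distinct questions. Its last entry is its **victim**. A **play** is a finite sequence of lists. In the parameter agenda, a past victim may not be listed again.

Nature presents a play by waiting for a while and then conducting one **round** for each list. The round for $(i_1,\dots,i_k)$ begins with **announcements** $V_1\supseteq\dots\supseteq V_k$.

- In the counting agenda, $V_j$ consists of all $m'\ge m$ such that $m'_i>m_i$ for some $i\in\{i_j,\dots,i_k\}$. After the announcements, nature adds 1 to the victim's coordinate in the provisional world.
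- In the parameter agenda, let the current cube have half-width $\eta$. Then $V_j$ consists of all $\theta'$ in that cube such that $\theta'_{i_l}+\dots+\theta'_{i_k}>0$ for each $l\le j$. After the announcements, nature adds $\eta/2$ to the victim's coordinate.

The round ends with a wait at the new provisional world.

The states so presented are nested. In the parameter agenda, the next cube has half-width $\eta/(4d)$, so it lies in the old cube, and each of the sums above exceeds $\eta/2-\eta/4$ on it. Waiting forever after a play therefore yields a stream for its final provisional world. The complexity of that world for question $i$ is the number of times $i$ has been the victim.

### 2.3 Charges

Fix a solution and $\epsilon>0$. Choose the lengths of the waits recursively, so that each length depends only on the number of rounds completed, and so that at the end of every wait each answer true in the provisional world has credence above $1-\epsilon$. This is possible because the strategy is a solution and only finitely many plays have a given number of rounds.

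At an announcement, the **deficit** of question $i$ is 1 minus the credence in its provisionally true answer. The round for $(i_1,\dots,i_k)$ **charges** $i_j$ its deficit at $V_j$.

**Proposition 2 (forcing)** *In both agendas:*

1. *The deficits of $i_j,\dots,i_k$ at $V_j$ sum to at least 1. The states presented through $V_j$ do not depend on the order of $i_j,\dots,i_k$.*
2. *The states presented in a round depend on earlier lists only through the sequence of their victims. In the counting agenda they depend on earlier lists only through the provisional world.*
3. *If a play of $N$ rounds is followed by perpetual waiting, then $r_i$ is at least the total charge to $i$ minus $N\epsilon$. This holds even if one counts only falls of credence in answers that are provisionally true at the time.*

**Proof of proposition 2.** Each world in $V_j$ falsifies the provisionally true answer to one of $i_j,\dots,i_k$. So each consistent verdict omits one of those answers, and taking expectations gives the inequality in (1). The rest of (1), and (2), can be read off from the construction. For (3), suppose that a round charges $i$ the amount $c$. Between the end of the preceding wait and the relevant announcement, the credence in the provisionally true answer goes from above $1-\epsilon$ to $1-c$. ■

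The plays used below have at most $d(n+1)$ rounds, and $\epsilon$ is arbitrary. So to show that a solution has cost at least $c$ at complexity $n$, it suffices to find, for each $\epsilon$, such a play that charges at least $c$ to a question that is the victim at most $n$ times.

## 3 Content-driven Solutions

### 3.1 Lower Bound

**Proposition 3 (content-driven lower bound)** *Each content-driven solution to the counting agenda has cost at least $n+(n+1)(d-1)/2$ at complexity $n$. For $n=0$, the same holds in the parameter agenda.*

**Proof of proposition 3.** Choose a question $\sigma$ uniformly at random and conduct $n+1$ sweeps. In each sweep, go through the questions $j\ne\sigma$ in uniformly random order, playing the list $(\sigma,j)$ for each. End every sweep but the last with the list $(\sigma)$. Then $\sigma$ is the victim $n$ times, and each of those rounds charges it 1.

Consider a round $(\sigma,j)$ at a fixed position in a fixed sweep. By proposition 2, its first announcement is determined by the sequence of earlier victims in that sweep and the unordered pair $\{\sigma,j\}$. Since the solution is content-driven, these data determine the two deficits, which sum to at least 1.

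The victims other than $\sigma$ in the sweep, followed by $\sigma$, form a uniformly random permutation. So, given these data, $\sigma$ is equally likely to be either member of the pair. Its expected charge in the round is therefore at least $1/2$. There are $(n+1)(d-1)$ such rounds, and some play achieves at least the expected total. ■

### 3.2 Upper Bound

Given $n$, define the **capped ranks**:

$$c_i(w)=\min(\ell_i(w),n+1);\qquad c_i(U)=\min(\ell_i(U),n+1).$$

**Proposition 4 (content-driven upper bound)** *For each $n$, each agenda of size $d$ has a content-driven solution with cost at most $n+(n+1)(d-1)/2$ at complexity $n$.*

**Proof of proposition 4.** Fix a linear order $<$ on the questions. Call $j$ active at $U$ if $\ell_j(U)\le n$. Let $\preceq_U$ put the active questions before the inactive ones and otherwise agree with $<$. Form the verdict whose entry $i$ is $H$ if

$$B_i(U)\subseteq H\quad\text{and}\quad\bigcap_{j\preceq_U i}B_j(U)\ne\emptyset,\tag{1}$$

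and is "?" if there is no such $H$. The intersection for the $\preceq_U$-last answered question witnesses consistency. By proposition 1, producing this verdict with probability 1 is a solution.

Let $\ell_i(w)\le n$ and fix a stream for $w$. Question $i$ is always active. Suppose that $k$ questions precede $i$ in $<$. The integer

$$c_i(U_t)+\sum_{j<i}c_j(U_t)$$

never decreases and is at most $n+k(n+1)$. Divide time into the maximal intervals on which it is constant.

Within one interval, the set of $j\preceq_{U_t}i$ and the numbers $\ell_j(U_t)$ for those $j$ are constant, so the corresponding sets $B_j(U_t)$ shrink. Hence the first condition in (1) persists once it holds, and the second stays false once it fails. The stages of the interval at which $i$ is answered are therefore consecutive and carry the same answer. So each interval accounts for at most one retraction.

Throughout the last interval, $w$ belongs to the intersection in (1), so that interval accounts for none. Thus $r_i\le n+k(n+1)$.

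Now average these solutions over all orders $<$. The result is a content-driven solution. Since $r_i$ is a convex function of the credences and the mean of $k$ is $(d-1)/2$, the bound follows. ■

**Theorem 1 (content-driven cost)** *For all $d\ge1$ and $n\ge0$:*

$$R_0(d,n)=n+\frac{(n+1)(d-1)}2.$$

**Proof of theorem 1.** By propositions 3 and 4. ■

## 4 Arbitrary Solutions

The proof of proposition 3 casts doubt on the same question again and again, and each time the content loses all trace of the episode. A strategy with memory can protect the questions that have already suffered. This section determines how much that helps.

### 4.1 Lower Bound

Let $h_k=1+\frac12+\dots+\frac1k$. Within a single round, the following argument is the standard harmonic lower bound for on-line fractional covering.

**Proposition 5 (general lower bound)** *Each solution to the counting agenda has cost at least*

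$$n(h_d-1)+\tfrac12(h_d-1)^2$$

*at complexity $n$. For $n=0$, the same holds in the parameter agenda.*

**Proof of proposition 5.** Conduct $n+1$ sweeps. In each round, list all the questions that have not yet been victims in the current sweep, in a fresh, uniformly random order. Let the first $n$ sweeps run for $d$ rounds, and stop the last after $d-1$ rounds. Let $\sigma$ be the question that survives the last sweep. It is the victim exactly $n$ times.

Consider a list of length $k$. Given the earlier lists and $i_1,\dots,i_{j-1}$, the deficits at $V_j$ are fixed and $i_j$ is uniform among the remaining $k-j+1$ questions. By proposition 2, its expected charge is at least $1/(k-j+1)$. So the expected charges in the round total at least $h_k$, and those to non-victims total at least $h_k-1$.

The survivor $\sigma$ is uniform and independent of the first $n$ sweeps. Its expected charge in each of them is therefore at least:

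$$\frac1d\sum_{k=1}^dh_k=\frac{(d+1)h_d-d}{d}\ge h_d-1.$$

In the last sweep, given everything through the round of length $k$, the survivor is uniform among the $k-1$ non-victims of that round. So its expected charge in the last sweep is at least:

$$\sum_{k=2}^d\frac{h_k-1}{k-1}\ \ge\sum_{2\le j\le k\le d}\frac1{jk}\ \ge\ \tfrac12(h_d-1)^2.$$

Some play achieves at least the expected total. ■

### 4.2 Covering

A **menu** on $\{1,\dots,G\}$ is a non-empty family $\mathcal S$ of subsets that is closed under supersets. Its members will be the ways of restoring consistency by suspending judgment. Let $P(\mathcal S)$ be the convex hull of the indicator vectors of members of $\mathcal S$. Thus $x\in P(\mathcal S)$ if and only if some random member of $\mathcal S$ contains each $g$ with probability $x_g$. Since one may add elements to that member at random, $P(\mathcal S)$ is upward-closed in $[0,1]^G$.

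The next proposition adapts the multiplicative update for on-line covering (Alon et al. 2009; Buchbinder and Naor 2009). Coordinates that reach 1 are handled by truncated inequalities, as in Gupta and Nagarajan (2012).

**Proposition 6 (covering step)** *Let $v_g,\delta_g>0$ for each $g$, and let $\Delta=\sum_g\delta_g$. For each menu $\mathcal S$ and each $x\in[0,1]^G$, there exists $x'\ge x$ in $P(\mathcal S)$ such that, for every $S\in\mathcal S$:*

$$\sum_gv_g(x'_g-x_g)\le(1+\Delta)\sum_{g\in S}v_g\ln\frac{x'_g+\delta_g}{x_g+\delta_g}.\tag{2}$$

**Proof of proposition 6.** The points $x'\ge x$ of the cube that satisfy (2) for every $S\in\mathcal S$ form a compact set containing $x$. Choose $x'$ in that set to maximize $\sum_gv_gx'_g$. Suppose that $x'\notin P(\mathcal S)$.

Let $F=\{g:x'_g<1\}$. This set is non-empty, because $(1,\dots,1)\in P(\mathcal S)$. Let $Q$ consist of the vectors in $\mathbb R^F$ that dominate the restriction to $F$ of some point of $P(\mathcal S)$. Then $Q$ is closed and convex. It omits the restriction of $x'$, since otherwise $x'$ would dominate a point of $P(\mathcal S)$.

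So some $a\in\mathbb R^F$ satisfies $\sum_{g\in F}a_gx'_g<\inf_{y\in Q}a\cdot y$. Since $Q$ is upward-closed, $a\ge0$, and hence the infimum is positive. After scaling:

$$\sum_{g\in F}a_gx'_g<1\le\sum_{g\in S\cap F}a_g\qquad\text{for every }S\in\mathcal S.$$

Replacing each $a_g$ by $\min(a_g,1)$ preserves both inequalities, so assume that $a_g\le1$.

For each $g\in F$, add $\tau a_g(x'_g+\delta_g)/v_g$ to $x'_g$. At $\tau=0$, the derivative of the left side of (2) is $\sum_{g\in F}a_g(x'_g+\delta_g)$, which is positive and less than $1+\Delta$. The derivative of the right side is $(1+\Delta)\sum_{g\in S\cap F}a_g\ge1+\Delta$. There are finitely many $S$. So for small $\tau>0$ the new point lies in the cube, satisfies (2) for every $S\in\mathcal S$, and contradicts maximality. ■

### 4.3 Phases

A **phase** is a weakly descending sequence of menus that begins with the menu of all sets. A phase may **close** at a menu that has a non-empty least member, called its **closing set**.

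A **scheme** is shown one phase after another. It responds to each menu $\mathcal S$ with a point $x\in P(\mathcal S)$ that depends only on what it has seen so far. Within a phase the responses must never decrease, and they must equal 0 as long as $\emptyset\in\mathcal S$. The **bill** of $g$ is the sum, over the closed phases, of the final value of $x_g$.

**Proposition 7 (from schemes to solutions)** *Fix an agenda, a number $n$, a partition of the questions into groups $\Gamma_1,\dots,\Gamma_G$, and a scheme. There is a solution that runs the scheme in such a way that, along each stream for each world $w$:*

1. *$g$ belongs to at most $\sum_{i\in\Gamma_g}c_i(w)$ closing sets;*
2. *if $i\in\Gamma_g$ and $\ell_i(w)\le n$, then $r_i$ is at most the bill of $g$.*

**Proof of proposition 7.** Call $U$ **settled** if some $v\in U$ has $c_i(v)=c_i(U)$ for all $i$. Suspend judgment on everything until the first settled stage, and open a phase there.

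When a phase opens at $U^*$, record $\beta_g=\sum_{i\in\Gamma_g}c_i(U^*)$. At each state $U$ during the phase, show the scheme the menu:

$$\mathcal S(U)=\Bigl\{S:\ \text{some }v\in U\text{ has }\sum_{i\in\Gamma_g}c_i(v)=\beta_g\text{ for all }g\notin S\Bigr\}.$$

These menus descend, and $\emptyset\in\mathcal S(U^*)$. Since $c_i(U^*)\le c_i(U)\le c_i(v)$, a witness $v$ for $S$ satisfies:

$$c_i(v)=c_i(U)=c_i(U^*)\qquad\text{whenever }i\in\Gamma_g\text{ and }g\notin S.\tag{3}$$

Close the phase at the first settled $U$ for which $\emptyset\notin\mathcal S(U)$. That menu has the least member $\{g:\sum_{i\in\Gamma_g}c_i(U)>\beta_g\}$. Obtain the scheme's final response, and open the next phase at the same stage. No $\beta_g$ ever decreases, and $\beta_g$ increases whenever $g$ is in a closing set. That proves (1).

*Output.* Let $x$ be the current response, taken from the new phase if one has just opened. Draw $D\in\mathcal S(U)$ so that each $g$ belongs to $D$ with probability $x_g$. For $i\in\Gamma_g$, let entry $i$ be $H$ if $B_i(U)\subseteq H$ and one of the following holds:

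- (a) $\ell_i(U)\le n$ and $g\notin D$;
- (b) $\bigcap_{j=1}^dB_j(U)\ne\emptyset$.

Otherwise let the entry be "?".

If (b) holds, a point of the intersection witnesses consistency. If (b) fails, then by (3) a witness for $D$ lies in $B_i(U)$ for each answered $i$. So the verdict is always consistent. By proposition 1, (b) eventually holds forever and the verdict is eventually complete and true. So the strategy is a solution.

*Retractions.* Let $i\in\Gamma_g$ and $\ell_i(w)\le n$. When (b) holds, $U$ is settled, so the current menu contains $\emptyset$ and $x=0$. Hence, once the first phase has opened, the Ockham answer to question $i$, if there is one, has credence $1-x_g$, and all other answers have credence 0.

Let $U'$ immediately follow $U$. Let $x,x'$ be the responses at these states in the phase that is open at $U$. The loss of credence in this step is at most $x'_g-x_g$, as follows.

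- If $x'_g=1$, there is at most $1-x_g$ to lose.
- If $x'_g<1$, some member of $\mathcal S(U')$ omits $g$. Then (3) yields $\ell_i(U')=\ell_i(U)$, so $B_i(U')\subseteq B_i(U)$. An answer that is Ockham at $U$ is therefore Ockham at $U'$, where it has credence at least $1-x'_g$.

So the losses in a closed phase total at most its final $x_g$. In a phase that never closes, all sufficiently late states are settled, so every menu contains $\emptyset$ and $x$ remains 0. That proves (2). ■

### 4.4 Upper Bound

The scheme below reweights the questions between phases, in the manner of Littlestone and Warmuth (1994). The parameters $\delta_g$ vary with the weights, which yields the sharp constant $1/2$. Write $u(S)=\sum_{g\in S}u_g$.

**Proposition 8 (general upper bound)** *Let $d\ge2$ and $L=\ln d$. Then, with an absolute implied constant:*

$$R(d,n)\le\bigl(1+O(L^{-1/2})\bigr)\Bigl(\frac L{\sqrt2}+\sqrt{nL}\Bigr)^2.$$

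**Proof of proposition 8.** Put each question in a group of its own. Fix $\lambda\in(0,1)$, and let $a=1+\sqrt L$ and $\gamma=1+2e^{-a}$. The scheme keeps positive weights $u_g$, initially $1/d$, whose sum will never exceed 1. At the opening of a phase, set:

$$\delta_g=e^{-a}\max(u_g,1/d);\qquad b_g=\ln(1+1/\delta_g);\qquad y_g=\ln(1/u_g).$$

Then $1+\sum_g\delta_g\le\gamma$, and:

$$a\le b_g\le a+1+\min(y_g,L).\tag{4}$$

Starting from $x=0$, respond to each menu by applying proposition 6 with $v_g=u_g/b_g$. The case $S=\emptyset$ of (2) keeps $x=0$ while $\emptyset$ is on the menu.

Suppose that the phase closes with set $S$ and final response $x$. Since $S$ belongs to every menu of the phase, the inequalities (2) telescope to give:

$$\sum_gu_gx_g/b_g\le\gamma\,u(S).\tag{5}$$

Let $\xi_g=\lambda x_g/(\gamma b_g)$, so that $\xi_g\le1/a\le1$. Update the weights by first multiplying $u_g$ by $1-\lambda$ for each $g\in S$, and then multiplying every $u_g$ by $1+\xi_g$. The total weight changes by at most $\sum_gu_g\xi_g-\lambda u(S)$, which is at most 0 by (5). So the total stays at most 1, and each $y_g$ stays non-negative.

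To bound the bill of $g$, follow $\Phi(y_g)$, where:

$$\Phi(y)=\int_0^y\bigl(a+2+\min(t,L)\bigr)\,dt.$$

This quantity begins at $A=L^2/2+(a+2)L$ and is never negative. Each multiplication by $1-\lambda$ raises it by at most:

$$(L+a+2)\ln\frac1{1-\lambda}\le(L+a+2)\frac\lambda{1-\lambda}.$$

The multiplication by $1+\xi_g$ lowers $y_g$ by $\ln(1+\xi_g)\le1$. On the interval traversed, the argument is at least the opening value of $y_g$ minus 1, so the integrand is at least $b_g$ by (4). Thus $\Phi(y_g)$ falls by at least:

$$b_g\ln(1+\xi_g)\ge\frac{b_g\xi_g}{1+1/a}=\frac{\lambda x_g}{\gamma(1+1/a)}.$$

If $\ell_g(w)\le n$, then $g$ lies in at most $n$ closing sets. Let $A'=n(L+a+2)$. Summing over the phases and applying proposition 7 gives:

$$r_g\le\gamma\Bigl(1+\frac1a\Bigr)\Bigl(\frac A\lambda+\frac{A'}{1-\lambda}\Bigr).$$

The infimum of the last factor over $\lambda$ is $(\sqrt A+\sqrt{A'})^2$. Finally, $\gamma(1+1/a)$, $2A/L^2$ and $(L+a+2)/L$ are each $1+O(L^{-1/2})$. ■

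**Theorem 2 (unrestricted cost)** *For $d\ge2$ and $n\ge0$:*

$$R(d,n)=\Theta\bigl((n+\ln d)\ln d\bigr).$$

*As $d\to\infty$, the ratio of $R(d,n)$ to $\frac12\ln^2d+n\ln d$ lies between $1-o(1)$ and $2+o(1)$, uniformly in $n$. The ratio tends to 1 if $n/\ln d$ tends to 0 or to infinity.*

**Proof of theorem 2.** Apply propositions 5 and 8. For the lower bound, $h_d-1=L+O(1)$ and $h_d-1\ge1/2$. For the upper bound, the square in proposition 8 equals $L^2/2+nL+L\sqrt{2nL}$. The third term is at most the sum of the first two, and it is negligible against that sum in both limiting cases. ■

## 5 Bounded Memory

### 5.1 Lower Bound

The lower bound is a cut-and-paste argument of the kind familiar from finite automata. A short memory must merge many histories with the same content. Between them, those histories charge a fixed fraction of all the questions, and nature can decide afterward which history to use.

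**Proposition 9 (memory lower bound)** *Each solution to the counting agenda that uses $s$ bits has cost at least*

$$2^{-10}(n+1)\Bigl\lfloor\frac d{2s+4}\Bigr\rfloor$$

*at complexity $n$. For $n=0$, the same holds in the parameter agenda.*

**Proof of proposition 9.** Let $q=s+2$. Assume that $d\ge2q$, since otherwise there is nothing to prove.

Conduct $n+1$ sweeps. The **pool** consists of the questions that have not yet been victims in the current sweep. Each sweep begins with $\lfloor d/(2q)\rfloor$ **blocks** of $q$ rounds. A round in a block has a list $(i,j)$ drawn from the pool. Call $i$ its **target**, and say that $i$ is **hit** if the round charges it at least $1/2$. The pool has at least $d/2$ members throughout the blocks. Every sweep but the last ends with singleton lists for the remaining members of the pool, in increasing order.

Consider one block, and fix the sequence of earlier victims and the memory state at its start. By proposition 2, the behavior of the solution in the block then depends only on the lists in the block. For a victim sequence $J=(j_1,\dots,j_q)$ and a memory state $z$, let $T(J,z)$ be the set of questions hit in at least one way of playing the block that has victims $J$ and ends in memory state $z$.

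*Claim: $|T(J,z)|>d/512$ for some $J$ and $z$.*

Suppose not. Play the block by choosing each list uniformly among the ordered pairs of distinct members of the current pool. Given the earlier rounds and the unordered pair, the two deficits at the first announcement are fixed and sum to at least 1. So each round produces a hit with probability at least $1/2$. The number of hits is at most $q$ and has mean at least $q/2$. It is therefore at least $q/4$ with probability at least $1/3$.

On the other hand, given $J$, the targets are independent, and each is uniform on a set of at least $d/2$ questions. So for fixed $z$, each target lies in $T(J,z)$ with probability at most $2^{-8}$. The chance that at least $q/4$ of them do so is at most:

$$2^q(2^{-8})^{q/4}=2^{-q}.$$

The chance that this happens for some $z$ is at most $2^{s-q}=1/4$. But every target that is hit lies in $T(J,z)$ for the memory state $z$ actually reached. That contradicts the previous paragraph and proves the claim.

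Apply the claim to each block in turn, using the selected $J$ and $z$ as the starting point for what follows. The singleton rounds between sweeps then lead to a determinate memory state. The result is a sequence of

$$N=(n+1)\lfloor d/(2q)\rfloor$$

sets $T(J,z)$, each with more than $d/512$ members. Some question $i$ belongs to more than $N/512$ of them.

For each block, choose a way of playing it that has the selected victims and final memory state, and that hits $i$ if $i$ belongs to the selected set. These choices fit together into one play, because they agree with the selections on victims and memory states. Stop that play at the end of the last round that hits $i$. At that point $i$ is still in the pool, so it has been the victim at most $n$ times. Its total charge exceeds $N/1024$. ■

### 5.2 Upper Bound

**Proposition 10 (memory upper bound)** *There is an absolute constant $C_0\ge1$ with the following property. Let $2\le G\le d$ and $m=(n+1)\lceil d/G\rceil$. Each agenda of size $d$ has a solution that uses at most $C_0G\ln(d(n+2))$ bits and has cost $O((m+\ln G)\ln G)$ at complexity $n$.*

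**Proof of proposition 10.** Divide the questions into $G$ groups of size at most $\lceil d/G\rceil$. By proposition 7, each $g$ lies in at most $m$ closing sets along any stream. Set:

$$N=G^3;\qquad\rho=1+4\ln(1+G);\qquad\lambda=\min\bigl(\tfrac12,\ (\ln G)/m\bigr).$$

Let $Y_g$ be the bill of $g$ so far, and let $k_g$ be the number of closing sets so far that contain $g$. Use the weights:

$$u_g=\frac1G\,e^{\lambda Y_g/(2\rho)}(1-\lambda)^{k_g}.$$

Since $1-\lambda\ge e^{-2\lambda}$, always $u_g\ge1/N$. Assume, inductively, that $\sum_gu_g\le1$ when a phase opens.

During the phase, keep a vector $\zeta\in[0,1]^G$, initially 0, whose coordinates are multiples of $N^{-2}$. Respond with 0 while $\emptyset$ is on the menu. Thereafter, respond with:

$$x_g=\min(\zeta_g+1/N,\ 1).$$

If that point is outside $P(\mathcal S)$, first revise $\zeta$ as follows. Apply proposition 6 to $\zeta$, with $v_g=u_g$ and $\delta_g=1/G$, to obtain $\zeta'$. Then round each coordinate of $\zeta'$ up to a multiple of $N^{-2}$. The resulting response dominates $\zeta'$, so it lies in $P(\mathcal S)$.

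Whenever a revision is needed, the rejected response does not dominate $\zeta'$. So some coordinate of $\zeta'$ exceeds that of $\zeta$ by more than $1/N$, and $\sum_gu_g(\zeta'_g-\zeta_g)>N^{-2}$. Rounding adds at most $N^{-2}$ to the weighted sum, so it at most doubles the increase.

Let $S$ be the closing set. Summing (2) over the revisions gives $\sum_gu_g\zeta_g\le4\ln(1+G)\,u(S)$. Since $u(S)\ge1/N$, the final response satisfies:

$$\sum_gu_gx_g\le\rho\,u(S).$$

Now $e^\xi\le1+2\xi$ on $[0,1]$. So when the phase closes, the total weight changes by at most $(\lambda/\rho)\sum_gu_gx_g-\lambda u(S)\le0$. That completes the induction. From $u_g\le1$ it follows that:

$$Y_g\le\frac{2\rho}\lambda(\ln G+2\lambda m)\le2\rho(2\ln G+3m).$$

Proposition 7 converts this into the stated cost.

The solution must remember whether the first phase has opened and, for each group, the numbers $\beta_g$, $k_g$, $\zeta_g$ and $Y_g$. Everything else is determined by these and the current content. The first two are integers between 0 and $m$. The last two are multiples of $N^{-2}$, bounded by 1 and by $Gm$ respectively, since at most $Gm$ phases close. Each therefore has at most $(d(n+2))^{O(1)}$ possible values. ■

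**Theorem 3 (memory and retractions)** *There is an absolute constant $C$ such that, for all $d\ge2$, $n\ge0$ and integers $0\le s\le d$:*

$$2^{-13}\,\frac{(n+1)d}{s+1}\ \le\ R_s(d,n)\ \le\ C\,\frac{(n+1)d}{s+1}\,\ln d\,\ln(d(n+2)).$$

**Proof of theorem 3.** If $d\ge2s+4$, then $\lfloor d/(2s+4)\rfloor\ge d/(8(s+1))$, so proposition 9 gives the lower bound. Otherwise $d/(s+1)<4$, and it suffices that proposition 5 gives cost at least $(n+1)/8$.

For the upper bound, let $E=\ln(d(n+2))$. If $s<2C_0E$, use $R_s(d,n)\le R_0(d,n)\le(n+1)d$. Otherwise apply proposition 10 with $G=\lfloor s/(C_0E)\rfloor$, which lies between 2 and $d$. Then both $m$ and $\ln G$ are $O((n+1)dE/(s+1))$, and $\ln G\le\ln d$. ■

**Question 1** *What is the exact order of $R_s(d,0)$ for $1\le s\le d$?*

## 6 Credence Without Suspension

In the parameter agenda, the gap does not depend on the option of suspending judgment. A **probabilistic solution** assigns to each $(U_0,\dots,U_t)$ a Borel probability measure concentrated on $U_t$, so that along each stream the probability of each true answer tends to 1. Its **loss** is the supremum of the total fall in the probability of "$\theta_i=0$", over all $i$ and all streams for worlds in which $\theta_i=0$. Memory is defined as before.

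**Theorem 4 (true null hypotheses)** *In the parameter agenda with $d\ge2$, the infimum of the loss is:*

1. *$(\frac12+o(1))\ln^2d$ over all probabilistic solutions, as $d\to\infty$;*
2. *exactly $(d-1)/2$ over the content-driven ones;*
3. *at least $2^{-13}d/(s+1)$ and at most $O(d\ln^2d/(s+1))$ over those that use $s\le d$ bits.*

**Proof of theorem 4.** A probability measure on $U_t$ induces a distribution over complete verdicts consistent with $U_t$. So propositions 3, 5 and 9 apply with $n=0$. In their proofs the question charged is then never a victim, so by proposition 2 the falls counted are falls in the probability of its true null hypothesis. That gives the lower bounds, with the same calculations as in theorems 2 and 3.

Conversely, take a solution from proposition 4, 8 or 10, with $n=0$. For each state $U$ and each verdict consistent with it, choose a witnessing point in $U$. Since $U$ is open, the point can be perturbed within $U$ so that its coordinate $i$ vanishes exactly when entry $i$ of the verdict is "$\theta_i=0$". Transfer the probability of the verdict to that point.

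The transfer needs no further memory and leaves the credence in every null hypothesis unchanged. That credence tends to 1 when the hypothesis is true and to 0 when it is false. So the result is a probabilistic solution, and its loss is at most the original cost at complexity 0. ■
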